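# Economic MPC of Many Markov Decision Processes: Sharp Limits on Kullback–Leibler Dissipativity for Finite-State Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional strict dissipativity certifies that an economically optimal policy stabilizes the state distribution of a Markov Decision Process (MDP). For deterministic systems, a quadratic dissipation rate passes unchanged from one unit to any number of independent units. In this paper, we show that the analogous statement for the Kullback–Leibler divergence is false, and we determine by how much it fails. We consider $N$ independent copies of an undiscounted finite-state MDP whose optimal chain is irreducible and aperiodic, and require the dissipation inequality for all centralized policies. We give a formula for the best linear rate over all storage functionals, up to constants that depend only on the optimal chain. If this rate is positive for one unit, it stays bounded away from zero exactly when no action can alter the information that the optimal chain transmits without error. Otherwise it decays, at worst as $1/N$. If there are finitely many actions, and all those that change the transition law are strictly suboptimal, the decay is of order $1/\log N$ and we find the exact constant. The results are illustrated on a binary delay line.

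## 1 Introduction

Economic Model Predictive Control (MPC) minimizes a cost that measures performance rather than the distance to a reference. Its stability is usually established through strict dissipativity: a storage function rotates the stage cost into a positive definite one, and the rotated value function becomes a Lyapunov function [2,4].

A useful feature of dissipativity is that storage functions can be added [14]. If a deterministic unit is strictly dissipative with rate $\varrho\|s-s_\star\|^2$, then so is a population of $N$ independent units, with the same $\varrho$. This remains true when one controller observes and commands all of them.

Gros and Zanon [6] carried the theory over to Markov Decision Processes (MDPs). They replace the state by its probability measure, the storage function by a nonlinear functional, and the norm by a dissimilarity measure such as the Kullback–Leibler divergence $D_{\mathrm{KL}}$. Later work treats discounted problems [7], the relation to turnpike properties [10], and policies that act on the distribution itself [11].

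The explicit example in [6] is the Linear Quadratic Regulator (LQR), for Gaussian measures evolving under the optimal policy. The rate obtained there is linear in $D_{\mathrm{KL}}$, and its constant does not change when the system is replicated. Moreover, $D_{\mathrm{KL}}$ is additive over independent units, and its contraction coefficient under a Markov chain is the same for one copy and for many [1]. One may therefore expect functional dissipativity to scale to populations as the deterministic notion does. To our knowledge, this question has not been examined.

The closest estimates come from information theory. Changing on average $m$ coordinates out of $N$ changes the entropy by at most $m\log(N/m)+O(m)$, and lossy compression shows that the logarithm is needed [8, Proposition 8]. A bound $O(m)$ holds after a memoryless channel with strictly positive entries [8, Proposition 9]. The first estimate is not linear in $m$ near zero, so it does not yield a linear dissipation rate. The second excludes chains with forbidden transitions. Neither describes how long the effect of an action persists.

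*Contributions:* We treat finite-state units whose optimal chain is irreducible and aperiodic, under all centralized policies. We construct a policy that limits the rate of every storage functional, and a storage functional that attains this limit up to a constant independent of $N$ (Theorem 1). The outcome is governed by the probability that an action crosses between the Gács–Körner components [5] of the optimal chain. If some action does so, no class-$\mathcal K_\infty$ rate is valid for all $N$. For finite action sets with strictly suboptimal deviations, we obtain the exact asymptotics of the best linear rate (Theorem 2).

Section 2 states the problem and gives the obstruction. Section 3 builds the matching storage functional. Section 4 derives the exact constant and presents examples, and Section 5 concludes.

## 2 Populations of MDPs and Dissipativity

In this section, we define the optimal dissipation rate of a population and show why it can degenerate, see Lemma 2 and Remark 2.

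A *unit* has a finite state set $S$, an arbitrary action set $\mathcal A$, transition probabilities $\xi(\cdot|s,a)$ and a stage cost $L(s,a)$. We assume throughout that there are a constant $L_0$, a function $h$ and a policy $\pi_\star$ such that
$$
g(s,a):=L(s,a)-L_0+\sum_{z}\xi(z|s,a)h(z)-h(s)\ge 0,
$$
with equality for $a=\pi_\star(s)$. This is the average-cost optimality equation. We also assume that $P(s,\cdot)=\xi(\cdot|s,\pi_\star(s))$ is irreducible and aperiodic. Its stationary law is $\rho_\star$, with smallest entry $\rho_{\min}>0$.

The *population* has state $x\in S^N$. A policy is any map $\pi:S^N\to\mathcal A^N$. Given the states and actions, the units move independently, and their costs are added. We write $T_\pi$ for the resulting transition matrix, and we let matrices on $S$, such as $P$, act on all units independently. Measures are row vectors. Let
$$
\gamma=\rho_\star^{\otimes N},\qquad D[\rho]=D_{\mathrm{KL}}(\rho\,\|\,\gamma),\qquad
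\mathcal L[\rho,\pi]=\mathbb E_\rho\sum_{i}\big(L(x_i,\pi_i(x))-L_0\big).
$$
For a random vector $X$, we write $D[X]$ for the divergence of its law.

**Definition 1 (Dissipation rate).** A continuous nondecreasing function $\varrho:\mathbb R_+\to\mathbb R_+$ is a *rate* for $N$ units if some real-valued functional $\lambda$ satisfies
$$
\mathcal L[\rho,\pi]-\lambda[\rho T_\pi]+\lambda[\rho]\ \ge\ \varrho(D[\rho])\qquad\text{for all }\rho,\pi. \tag{1}
$$
The supremum of the slopes of all linear rates is denoted by $\varrho_N$.

For $\varrho\in\mathcal K_\infty$, this is the functional strict dissipativity of [6, Definition 3], required for all policies as in [7,10]. Substituting $\lambda[\rho]=\tilde\lambda[\rho]-\mathbb E_\rho\sum_i h(x_i)$ turns (1) into
$$
G[\rho,\pi]-\tilde\lambda[\rho T_\pi]+\tilde\lambda[\rho]\ge\varrho(D[\rho]),\qquad
G[\rho,\pi]:=\mathbb E_\rho\sum_i g(x_i,\pi_i(x)). \tag{2}
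$$

**Remark 1.** Our results also apply to continuous-state versions of these units, as in the setting of [6]. Represent each $s\in S$ by a unit interval, and draw the next state uniformly in the interval selected by $\xi$. The obstructions below remain valid, since the finite model is a restriction of this one. Conversely, a continuous-state policy induces a randomized policy on $S^N$, and our storage functionals also work for randomized policies. A measure of finite divergence has an additional within-interval divergence, which vanishes after one step. It suffices to add this term, multiplied by the slope, to $\lambda$.

We next describe the information that a chain transmits without error. Let $R$ be a stochastic matrix with $\rho_\star R=\rho_\star$. Form the bipartite graph joining an input $s$ to an output $z$ whenever $R(s,z)>0$. The connected components containing them are their *labels* $c(s)$ and $c'(z)$. Every transition satisfies $c(s)=c'(z)$. This label is the common part of Gács and Körner [5].

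For $R=P^j$, we write $c_j$ and $c_j'$. Two properties will be used.

1. The label $c_{j+1}$ is a function of $c_j$, because states with a common $j$-step successor have a common $(j+1)$-step successor. For large $j$, the matrix $P^j$ is positive and $c_j$ is constant.
2. If $c_1(s')=c_1'(y)$ and $P^{j-1}(y,z)>0$, then $c_j'(z)=c_j(s')$. This is immediate when $P(s',y)>0$, and the general case follows from property 1.

**Definition 2 (Deviation and leak).** The *deviation* and the *$j$-step leak* of an action are
$$
\delta(s,a)=\|\xi(\cdot|s,a)-P(s,\cdot)\|_{\mathrm{TV}},\qquad
\ell_j(s,a)=\big(\xi(\cdot|s,a)P^{j-1}\big)\{z:\ c_j'(z)\ne c_j(s)\},
$$
where $\|\cdot\|_{\mathrm{TV}}$ is half the $\ell^1$ norm.

The two properties give $\delta\ge\ell_1\ge\ell_2\ge\cdots$, and $\ell_j=0$ for large $j$. We will use the functions
$$
\psi(y)=y\log y-y+1,\qquad \chi(t)=\frac{\psi(1+t)}{t},\qquad \phi(x)=x\log(1+Nx).
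$$
Here $\psi$ and $\phi$ are convex, $\chi$ is increasing, and
$$
\chi(t)\ge\max\{\tfrac12\log(1+t),\ \log(1+t)-1\}. \tag{3}
$$

The first lemma eliminates the storage functional, without any assumption on its boundedness or regularity.

**Lemma 1.** *Every rate $\varrho$ satisfies, for all $\pi$ and $j\ge1$,*
$$
j\,\varrho\big(D[\gamma T_\pi P^{j-1}]\big)\le G[\gamma,\pi]. \tag{4}
$$

**Proof.** For $M\ge j$, let $\nu_M$ be a stationary law of $T_\pi P^M$. Sum (2) around the cycle that starts at $\nu_M$, applies $\pi$ once, and then applies the optimal policy $M$ times. The storage terms cancel, so
$$
\sum_{k=0}^{j-1}\varrho\big(D[\nu_MT_\pi P^k]\big)\le G[\nu_M,\pi].
$$
Since $\nu_M=(\nu_MT_\pi)P^M$, we have $\nu_M\to\gamma$ as $M\to\infty$. We pass to the limit and use that $D$ does not increase under $P$. ∎

**Lemma 2.** *Fix $s,a,j$, and write $\sigma=\rho_\star(s)$, $\delta=\delta(s,a)$ and $\ell=\ell_j(s,a)$.*

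1. *If $\delta>0$, then $2\sigma\delta^2\varrho_N\le g(s,a)$.*
2. *If $\ell>0$, then $j\,\ell\,\chi(N\sigma\ell/2)\,\varrho_N\le g(s,a)$.*
3. *If $\ell>0$ and $\varrho^{(N)}$ is a rate for $N$ units, then $\varrho^{(N)}(t)\to0$ as $N\to\infty$, for every fixed $t$.*

**Proof.** For statement 1, let unit 1 use $a$ whenever it is in state $s$, all other actions being optimal. Then $G[\gamma,\pi]=\sigma g(s,a)$. The next law of unit 1 is at distance $\sigma\delta$ from $\rho_\star$. Pinsker's inequality and (4) give the claim.

For the other statements, consider the checksum
$$
\Phi(x)=\sum_{i=1}^N i\,\mathbf 1\{c_j(x_i)=c_j(s)\}\pmod{N+1}.
$$
Define $\Phi'$ in the same way, with $c_j'(x_i)$ in place of $c_j(x_i)$. Under the optimal policy, the value of $\Phi'$ at time $j$ equals the value of $\Phi$ at time $0$. In particular, $\beta_k:=\gamma\{\Phi=k\}=\gamma\{\Phi'=k\}$.

Let $B_k$ be the set of states $x$ such that $\Phi(x)-k\equiv i$ for some $i\in\{1,\dots,N\}$ with $x_i=s$. This index is unique, and we call it $i(x)$. Each $x$ belongs to as many sets $B_k$ as it has coordinates equal to $s$. Hence $\sum_k\gamma(B_k)=N\sigma$, and some residue $k$ satisfies
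$$
\gamma(B_k)-\frac{N\sigma}{2}\beta_k\ \ge\ \frac{N\sigma}{2(N+1)}\ \ge\ \frac\sigma4 . \tag{5}
$$

Take $B\subseteq B_k$ with $q=\gamma(B)>0$. On $B$, let unit $i(x)$ use action $a$, and let all other actions be optimal. Then $G[\gamma,\pi]=q\,g(s,a)$.

With probability $\ell$, the selected unit leaks, and the checksum at time $j$ equals $k$. The set $\{\Phi=k\}$ is disjoint from $B$ and also leads to this value. The event $\{\Phi'=k\}$ thus has probability $\beta_k+\ell q$ at time $j$. It is nonempty, so $\beta_k>0$. Data processing gives
$$
D[\gamma T_\pi P^{j-1}]\ge\beta_k\,\psi(1+\ell q/\beta_k)=\ell q\,\chi(\ell q/\beta_k). \tag{6}
$$

For $B=B_k$, (5) gives $q/\beta_k\ge N\sigma/2$, and (4) proves statement 2.

For statement 3, note that the atoms of $\gamma$ are exponentially small in $N$. By (5), for large $N$ we can choose $B$ with $1\le q\sqrt{\log N}\le2$. Also $\beta_k\le2/(N\sigma)$. The right-hand side of (6) then tends to infinity, while $G[\gamma,\pi]\to0$. Inequality (4) concludes the proof. ∎

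**Remark 2.** The policy acts on at most one unit, but it chooses that unit among order $N$ candidates. A leak can erase this choice, and thereby remove about $\log N$ nats of entropy. The checksum is that of Varshamov and Tenengolts [12]. Setting a checksum by changing one symbol is the matrix-embedding device of steganography [13].

## 3 Storage Functionals for Populations

The previous section bounds the rate from above. We now show that these bounds have the correct order for every unit satisfying our assumptions.

A sum of single-unit storage functionals cannot serve this purpose, since $D$ can be positive when all marginals equal $\rho_\star$. We use instead
$$
\Lambda[\rho]=\sum_{j=0}^{J-1}D[\rho P^j], \tag{7}
$$
with a horizon $J$ independent of $N$. From here on, $C$ denotes constants that may change from line to line, and that never depend on $N$, the measure or the policy.

Fix $R$ with $\rho_\star R=\rho_\star$. For a law $\nu$ on $S$, let $p$ be the law of its label $c$. Let $p^\star$ be the law of $c$ under $\rho_\star$, which is also the law of $c'$ under $\rho_\star$. The chain rule gives
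$$
d(\nu):=D_{\mathrm{KL}}(\nu\|\rho_\star)=D_{\mathrm{KL}}(p\|p^\star)+r(\nu),\qquad
r(\nu)=\sum_c p_c\,D_{\mathrm{KL}}\big(\nu(\cdot|c)\,\|\,\rho_\star(\cdot|c)\big).
$$
Define $r'$ likewise from the output labels $c'$. Both $r$ and $r'$ are convex.

We use the following theorem of Ahlswede and Gács [1]. For a finite channel with a positive reference input and a connected bipartite graph, the divergence from the reference contracts by a fixed factor smaller than one. Applied on each component, it provides $\theta\in(0,1)$ with
$$
r'(\nu R)\le\theta\,r(\nu)\qquad\text{for all }\nu. \tag{8}
$$

The next two lemmas are proved in the Appendix. The second statement of Lemma 3 is the tensorization property of [1].

**Lemma 3.** *Let $Z$ be obtained from $X\in S^N$ by applying $R$ independently to each coordinate, and let $Z_{-i}$ omit coordinate $i$. Then*
$$
\sum_i\mathbb E\,r'\big(\mathrm{law}(Z_i|Z_{-i})\big)\le\frac{D[X]}{1-\theta}. \tag{9}
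$$
*Moreover, for every $\eta>0$ there is $J$ such that $c_J$ is constant and $D[\rho P^J]\le\eta D[\rho]$ for all $N$ and $\rho$.*

For a state $s$ and a law $K$ on $S$, define
$$
e_R(s,K)=\|K-R(s,\cdot)\|_{\mathrm{TV}}^2+\phi\big(K\{z:c'(z)\ne c(s)\}\big).
$$

**Lemma 4.** *Let $X\sim\nu$ be a random state in $S$, and let $K$ be a random law on $S$, with any joint distribution. For $\varepsilon\in(0,1)$,*
$$
d(\mathbb EK)\le\Big(1+\frac\varepsilon N\Big)\big[(1-\varepsilon)d(\nu R)+\varepsilon d(\nu)\big]+C\,\mathbb E\,e_R(X,K),
$$
*where $C$ depends only on $R,\rho_\star,\varepsilon$.*

The factor $1+\varepsilon/N$ can be paid once for each unit. This leads to the following estimate, in which the perturbation of a unit may depend on the whole population.

**Proposition 1.** *Let $X\sim\rho$ on $S^N$, and let $K_1,\dots,K_N$ be random laws on $S$, with any joint distribution. Given $(X,K)$, draw $Y_i\sim K_i$ independently. For $\eta>0$,*
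$$
D[Y]\le D[\rho R]+\eta D[\rho]+C\sum_i\mathbb E\,e_R(X_i,K_i),
$$
*where $C$ depends only on $R,\rho_\star,\eta$.*

The proof exchanges one coordinate at a time, as in the sum identity of [3]. It compares with an erasure-type channel, an idea related to [9].

**Proof.** Let $Z$ be the output of $R$ on $X$, drawn with fresh randomness. Independently for each $i$, set $V_i=(1,X_i)$ with probability $\varepsilon$, and $V_i=(0,Z_i)$ otherwise. Measure the divergence of $V_i$ from $\mathrm{Bernoulli}(\varepsilon)\otimes\rho_\star$. If $X_i\sim\nu$, this divergence equals $(1-\varepsilon)d(\nu R)+\varepsilon d(\nu)$.

Let $H_i$ be the divergence of $(Y_{<i},V_{\ge i})$ from its product reference, and let $U=(Y_{<i},V_{>i})$. Given $(X,K)$, the pair $(Y_i,V_i)$ is independent of $U$. Lemma 4 therefore applies conditionally on $U$, and the chain rule gives
$$
H_{i+1}\le(1+\varepsilon/N)H_i+C\,\mathbb E\,e_R(X_i,K_i).
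$$
Consequently,
$$
D[Y]\le \exp(\varepsilon)\Big(H_1+C\sum_i\mathbb E\,e_R(X_i,K_i)\Big).
$$

It remains to bound $H_1$. Put $\Delta(\nu)=d(\nu)-d(\nu R)$. This function is convex, because it is the conditional divergence of the input given the output. Let $\nu_i=\mathrm{law}(X_i|Z_{<i},X_{>i})$ and $\bar\nu_i=\mathrm{law}(X_i|Z_{<i},V_{>i})$. Exchanging one coordinate at a time gives
$$
D[X]-D[Z]=\sum_i\mathbb E\,\Delta(\nu_i),\qquad H_1-D[Z]=\varepsilon\sum_i\mathbb E\,\Delta(\bar\nu_i). \tag{10}
$$
Since $\bar\nu_i=\mathbb E[\nu_i|Z_{<i},V_{>i}]$, Jensen's inequality yields $H_1\le D[Z]+\varepsilon D[X]$. As $D[Z]\le D[X]$, it suffices to choose $\varepsilon$ with $(1+\varepsilon)\exp(\varepsilon)\le1+\eta$. ∎

We can now determine the optimal rate up to constants. With $\inf\emptyset=\infty$, let
$$
\kappa_N=\inf_{\delta(s,a)>0}\ \frac{g(s,a)}{\delta(s,a)^2+\ell_1(s,a)\log\big(1+N\ell_1(s,a)\big)} .
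$$

**Theorem 1.** *Under the assumptions of Section 2, there is $c>0$, depending only on $P$, such that*
$$
c\,\kappa_N\ \le\ \varrho_N\ \le\ \frac{5}{\rho_{\min}}\,\kappa_N\qquad\text{for all }N\ge1 .
$$
*The lower bound is obtained by taking $\tilde\lambda$ proportional to (7).*

**Remark 3.** For each $N$, this storage functional is bounded, and $D\le\Lambda\le JD$. These are the properties needed in the stability theorem of [6]. The upper bound shows that no other functional improves the slope by more than a constant factor.

**Proof (of Theorem 1).** Statement 1 of Lemma 2 gives $\varrho_N\delta^2\le g/(2\rho_{\min})$. Statement 2 with $j=1$, combined with (3) and the concavity of the logarithm, gives $\varrho_N\phi(\ell_1)\le4g/\rho_{\min}$. Adding these proves the upper bound.

For the lower bound, choose $J$ from Lemma 3 with $\eta=1/4$. Let $X\sim\rho$, and let $a_i$ be the actions. For $1\le j\le J$, apply Proposition 1 with
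$$
R=P^j,\qquad K_i=\xi(\cdot|X_i,a_i)P^{j-1},\qquad \eta=\frac1{4J}.
$$
Total variation does not increase under $P$, and $\ell_j\le\ell_1$. Hence $\kappa\,e_R(X_i,K_i)\le g(X_i,a_i)$ for any finite $\kappa\in(0,\kappa_N]$, and
$$
D[\rho T_\pi P^{j-1}]\le D[\rho P^j]+\frac{D[\rho]}{4J}+\frac C\kappa G[\rho,\pi].
$$
Summing over $j$ gives
$$
\Lambda[\rho T_\pi]\le\Lambda[\rho]-\tfrac12D[\rho]+\frac C\kappa G[\rho,\pi].
$$
Thus $\tilde\lambda=\kappa\Lambda/C$ satisfies (2) with slope $\kappa/(2C)$. The case $\kappa_N=0$ is trivial. ∎

**Corollary 1.** *Assume that $\varrho_1>0$. The following statements are equivalent:*

1. *$\inf_N\varrho_N>0$.*
2. *Some class-$\mathcal K_\infty$ function is a rate for every $N$.*
3. *$\ell_1(s,a)=0$ for all $s,a$.*

*In all cases, $\varrho_N\ge c\,\varrho_1/N$, with $c>0$ depending only on $P$.*

**Proof.** Statement 1 implies statement 2, which implies statement 3 by Lemma 2. Under statement 3, $\kappa_N=\kappa_1$, and Theorem 1 gives statement 1. Finally, $\phi(\ell_1)\le N\delta^2$ implies $\kappa_N\ge\kappa_1/(N+1)$. ∎

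**Remark 4.** The choice of dissimilarity measure matters. If $\inf g/\delta>0$, total variation admits a linear rate independent of $N$, even when actions leak. Indeed, coupling the units separately gives
$$
\|\rho T_\pi P^j-\rho P^{j+1}\|_{\mathrm{TV}}\le C\vartheta^j\,\mathbb E\sum_i\delta(X_i,a_i)
$$
for some $\vartheta<1$. A multiple of $\sum_{j\ge0}\|\rho P^j-\gamma\|_{\mathrm{TV}}$ then serves as $\tilde\lambda$.

## 4 The Finite-Action Case

In this section, we assume that $\mathcal A$ is finite, that $g(s,a)>0$ whenever $\delta(s,a)>0$, and that $\ell_1$ is not identically zero. Theorem 1 then shows that $\varrho_N$ has order $1/\log N$. We determine the constant.

### 4.1 Sharing the logarithm between time steps

The $j$-th term of the storage functional can gain about $\ell_j\log N$ from one action. Estimating the terms separately would therefore lead to $\sum_j\ell_j$, whereas Lemma 2 only produces $\max_j j\ell_j$. The next lemma closes this gap by showing that all time steps share a single budget of $\log(1+N)$ per action. It is proved in the Appendix.

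Fix $J$ such that $c_J$ is constant. For a strictly positive $\rho$, let
$$
f_j=\frac{\mathrm d(\rho P^j)}{\mathrm d\gamma},\qquad \Psi_\rho=\sum_{j=1}^JP^j\log f_j .
$$
Up to an additive constant, $\Psi_\rho$ is the gradient of $\sum_{j=1}^JD[\rho P^j]$. Let $x^{i\to s'}$ denote $x$ with coordinate $i$ replaced by $s'$.

**Lemma 5.** *Let $X\sim\rho$, with $\rho$ strictly positive, and fix $s\in S$. Let $w_i:S^N\to[0,1]$ vanish unless $x_i=s$, and put $m=\sum_i\mathbb E\,w_i(X)$. There are numbers*
$$
m\log(1+N)\ge u_1\ge\dots\ge u_J\ge0
$$
*such that, for all $s'\in S$ and $\alpha\in(0,1/2]$,*
$$
\sum_i\mathbb E\,w_i(X)\big[\Psi_\rho(X^{i\to s'})-\Psi_\rho(X)\big]
\le\sum_{j:\,c_j(s')\ne c_j(s)}j\,(u_j-u_{j+1})+C\Big(m\log\frac1\alpha+\alpha D[\rho]\Big).
$$
*The constant $C$ depends only on $P$ and $J$.*

### 4.2 The exact asymptotic rate

**Theorem 2.** *Under the assumptions of Section 2, let $\mathcal A$ be finite, let $g>0$ wherever $\delta>0$, and let $\ell_1\not\equiv0$. Then*
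$$
\lim_{N\to\infty}\varrho_N\log N=\min_{s,a,j:\ \ell_j(s,a)>0}\ \frac{g(s,a)}{j\,\ell_j(s,a)} . \tag{11}
$$

**Remark 5.** The checksum policy, with one deviating unit and one deviating time step, is thus asymptotically the worst case. Coordinating many units over many steps does not lower the constant.

**Proof (of Theorem 2).** Write the right-hand side of (11) as $1/\Gamma$. Lemma 2 and (3) give $\limsup\varrho_N\log N\le1/\Gamma$.

For the converse, fix $\eta\in(0,1/2)$ and take $J$ from Lemma 3. Fix a policy, possibly randomized. By continuity, it suffices to prove the dissipation inequality for strictly positive $\rho$.

Let $X\sim\rho$, let $a_i$ be the actions, and let $Y$ be the next state. Call a pair $(s,a)$ *active* if $\delta(s,a)>0$. Let $m_{s,a}$ be the expected number of units with $(X_i,a_i)=(s,a)$, and let $m$ be the sum of $m_{s,a}$ over active pairs. Writing $G=G[\rho,\pi]$, we have $m\le CG$.

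We split the transition into a change of labels and a transition without leak. Set $X_i'=X_i$ if $c_1'(Y_i)=c_1(X_i)$. Otherwise, let $X_i'$ be a fixed representative of the states with label $c_1=c_1'(Y_i)$. Given all states and actions, the $X_i'$ are independent, and the law $k_{s,a}$ of $X_i'$ depends only on $(X_i,a_i)=(s,a)$. Property 2 of the labels gives
$$
k_{s,a}\{s':c_j(s')\ne c_j(s)\}=\ell_j(s,a). \tag{12}
$$

*The change of labels.* Let $\tau_i$ be uniform on $[0,1]$, independent of each other and of everything else. Set $X_i^t=X_i'$ if $\tau_i\le t$, and $X_i^t=X_i$ otherwise. The law $\rho_t$ of $X^t$ is strictly positive for $t<1$. Proposition 1, with $R$ the identity and $K_i$ the point mass at $X^t_i$, gives
$$
D[\rho_t]\le2D[\rho]+Cm\log(1+N),\qquad 0\le t\le1. \tag{13}
$$

For each active pair, define
$$
w_i^{s,a}(x)=\mathbb P\big(\tau_i>t,\ (X_i,a_i)=(s,a)\ \big|\ X^t=x\big).
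$$
These weights have total expectation $(1-t)m_{s,a}$. A unit that has not yet switched does so at rate $1/(1-t)$, and its new state is drawn from $k_{s,a}$. Therefore
$$
\frac{\mathrm d}{\mathrm dt}\sum_{j=1}^JD[\rho_tP^j]
=\frac1{1-t}\sum_{(s,a)\text{ active}}\ \sum_{s'}k_{s,a}(s')\sum_i\mathbb E_{\rho_t}\,w_i^{s,a}(x)\big[\Psi_{\rho_t}(x^{i\to s'})-\Psi_{\rho_t}(x)\big].
$$

Apply Lemma 5 to each active pair, with $\alpha(1-t)$ in place of $\alpha$. By (12), averaging its main term over $s'$ gives
$$
\sum_{j<J} j\,\ell_j(s,a)(u_j-u_{j+1})\le\Gamma g(s,a)\,(1-t)m_{s,a}\log(1+N).
$$
The derivative is thus at most
$$
\Gamma G\log(1+N)+C\Big(m\log\frac1{\alpha(1-t)}+\alpha D[\rho_t]\Big).
$$
We integrate over $t\in[0,1)$ and use (13) to obtain
$$
\sum_{j=1}^JD[\rho_1P^j]\le\sum_{j=1}^JD[\rho P^j]+C\alpha D[\rho]+\big((\Gamma+C\alpha)\log(1+N)+C_\alpha\big)G. \tag{14}
$$
Here $C$ does not depend on $\alpha$.

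*The transition without leak.* Given $X$, the actions and $X'$, the $Y_i$ are independent. The conditional law $K_i$ of $Y_i$ is supported on the label $c_1(X_i')$. By property 2, $K_iP^{j-1}$ is supported on the label $c_j(X_i')$. For an inactive unit, $K_i=P(X_i',\cdot)$. Hence $e_{P^j}(X_i',K_iP^{j-1})$ is at most one for active units and zero for the others. Proposition 1, with input $X'$, gives
$$
D[\rho T_\pi P^{j-1}]\le D[\rho_1P^j]+\alpha D[\rho_1]+C_\alpha m. \tag{15}
$$

We sum (15) over $j$, and insert (13) and (14). For $\alpha$ small enough, independently of $N$,
$$
\Lambda[\rho T_\pi]\le\Lambda[\rho]-(1-2\eta)D[\rho]+\big((\Gamma+\eta)\log(1+N)+C_\alpha\big)G .
$$
It follows that $\liminf\varrho_N\log N\ge(1-2\eta)/(\Gamma+\eta)$. Letting $\eta\to0$ proves (11). ∎

### 4.3 Illustration

Consider a delay line of fixed length $n\ge2$. The state is $s=(b_1,\dots,b_n)\in\{0,1\}^n$. The default action costs nothing and produces
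$$
s_+=(w,b_1,\dots,b_{n-1}),
$$
where $w$ is a fair random bit. All other actions will have positive cost. Then $L_0=0$, $h=0$, $g=L$, and $\rho_\star$ is uniform.

Under the optimal policy, any population reaches $\gamma$ exactly after $n$ steps. The label $c_j(s)=(b_1,\dots,b_{n-j})$ lists the bits that are still in the line after $j$ steps.

Each row of the table describes a different unit, obtained by adding the stated actions. A flip is applied before the shift.

| Additional action | Cost | $\ell_j$ for $j<n$ | Optimal rate $\varrho_N$ |
|---|---|---|---|
| Set the new bit to $0$ | $1$ | $0$ | $\Theta(1)$ |
| Flip $b_1$ | $1$ | $1$ | $\sim\dfrac1{(n-1)\log N}$ |
| Flip $b_{n-I}$, where $1\le I<n$ and $\mathbb P(I\ge j)=1/j$ | $1$ | $1/j$ | $\sim\dfrac1{\log N}$ |
| Flip $b_1$ with probability $a\in(0,1]$ | $a^p$, $1<p\le2$ | $a$ | $\Theta(N^{1-p})$ |

The second and third rows follow from Theorem 2, and the others from Theorem 1. For the last row, $\delta=a$ and
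$$
\sup_{0<a\le1}a^{1-p}\log(1+Na)=N^{p-1}\sup_{0<y\le N}y^{1-p}\log(1+y)=\Theta(N^{p-1}).
$$

All four units have the same optimal closed loop, and each has $\varrho_1>0$. In the third row, the flipped bit stays in the line for about $\log n$ steps on average, yet the limiting constant does not depend on $n$. The last row with a quadratic cost shows that the bound $c\varrho_1/N$ of Corollary 1 is attained.

## 5 Conclusion

In this paper, we determined how far Kullback–Leibler dissipativity extends from one finite-state MDP, with an irreducible and aperiodic optimal chain, to a centrally controlled population of independent copies. A positive linear rate survives uniformly in $N$ exactly when no action leaks between the components of that chain. Otherwise, a checksum policy rules out every size-independent rate, although the optimal closed loop contracts the divergence uniformly in $N$. A finite sum of predicted divergences is an optimal storage functional up to a constant factor. In the finite-action case of Section 4, it also yields the exact asymptotic constant.

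Apart from the embedding in Remark 1, our proofs use the finiteness of the state set. General continuous-state units, and the exact limit of $\varrho_N$ in the absence of leaks, remain open.

## 6 Appendix

We give here the proofs of Lemmas 3, 4 and 5. We use the elementary bounds
$$
(\sqrt y-1)^2\le\psi(y)\le(y-1)^2,\qquad y\log(a/y)\le a\quad(a,y>0),
$$
and write $\log_+=\max\{\log,0\}$.

### 6.1 Proof of Lemma 3

Let $\nu_i=\mathrm{law}(X_i|Z_{<i},X_{>i})$. The first identity in (10) uses only the chain rule. Since $R$ preserves the law of the label, (8) gives $\Delta(\nu)=r(\nu)-r'(\nu R)\ge(1-\theta)r(\nu)$. Hence
$$
D[X]-D[Z]\ge(1-\theta)\sum_i\mathbb E\,r(\nu_i). \tag{16}
$$
The conditional law of $Z_i$ given $Z_{-i}$ is $\mathbb E[\nu_i|Z_{-i}]\,R$. Inequality (8), the convexity of $r$, and (16) prove (9).

Now take $R=P^{j_0}$ with $c_{j_0}$ constant, so that $r=d$. By convexity and the chain rule,
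$$
\sum_i\mathbb E\,d(\nu_i)\ge\sum_i\mathbb E\,d\big(\mathrm{law}(X_i|X_{>i})\big)=D[X].
$$
Thus (16) gives $D[\rho P^{j_0}]\le\theta D[\rho]$. Take $J=kj_0$, with $k\ge1$ and $\theta^k\le\eta$. ∎

### 6.2 Proof of Lemma 4

Put $\mu=\nu R$, $\mu'=\mathbb EK$ and $\bar e=\mathbb E\,e_R(X,K)$. Let $p$ be the common label law of $\nu$ and $\mu$, and let $p'$ be the label law of $\mu'$. Define
$$
y_c=p_c/p_c^\star,\qquad y_c'=p_c'/p_c^\star,\qquad b=\max_c|y_c-1|.
$$
Then $b\le C$, and Pinsker's inequality gives $b^2\le C\,D_{\mathrm{KL}}(p\|p^\star)$.

Let $\delta=\|K-R(X,\cdot)\|_{\mathrm{TV}}$ and $\ell=K\{c'\ne c(X)\}\le\delta$. Write $\delta_c,\ell_c$ for their conditional means given $c(X)=c$, taken to be zero if $p_c=0$, and put $\bar\ell=\mathbb E\ell$. By Jensen's inequality, each of
$$
p_c\delta_c^2,\qquad p_c\phi(\ell_c),\qquad \bar\ell^{\,2},\qquad \phi(\bar\ell)
$$
is at most $\bar e$. Also, $p_c(1-\ell_c)\le p_c'\le p_c+\bar\ell$.

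Call a quantity *negligible* if, for every $\tau\in(0,1)$, it is at most $\tau b^2/N+C_\tau\bar e$, with $C_\tau$ depending only on $R,\rho_\star,\tau$. Sums of boundedly many negligible quantities, and their constant multiples, are negligible. For $x\in[0,1]$,
$$
bx\le\tau b^2/N+C_\tau\phi(x). \tag{17}
$$
If $Nx\le1$, this follows from $bx\le\tau b^2/N+Nx^2/(4\tau)$ and $\phi(x)\ge Nx^2\log2$. If $Nx>1$, it follows from $b\le C$ and $\phi(x)\ge x\log2$. In particular, $b\bar\ell$ is negligible.

*Divergence of the labels.* Fix $c$, and write $y=y_c$, $y'=y_c'$ and $w=|y'-y|$.

If $y'>y$, then $w\le C\bar\ell$ and
$$
\psi(y')-\psi(y)\le w\log y'\le w(b+w),
$$
which is negligible.

If $y'<y$, then $w\le y\ell_c$ and
$$
\psi(y')-\psi(y)=w\log\frac1y+y\,\psi\Big(\frac{y'}y\Big)\le y\ell_c\log_+\frac1y+y\ell_c^2 .
$$
The last term is at most $C\bar e$. For $y\ge1/2$, the first term is at most $b\ell_c$. It is then negligible by (17), since $\phi(\ell_c)\le Cp_c\phi(\ell_c)$. For $y<1/2$, we have $4b^2>1$ and
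$$
y\ell_c\log\frac1y=y\ell_c\log\frac{N\ell_c}{\tau}+y\ell_c\log\frac{\tau}{Ny\ell_c}\le\frac{y\,\phi(\ell_c)}{\tau}+\frac{4\tau b^2}{N}.
$$
Since $D_{\mathrm{KL}}(p\|p^\star)=\sum_cp_c^\star\psi(y_c)$, the difference $D_{\mathrm{KL}}(p'\|p^\star)-D_{\mathrm{KL}}(p\|p^\star)$ is negligible.

*Divergence within the labels.* For a nonnegative vector $v$ on the outputs with label $c$, let
$$
F(v)=|v|\,D_{\mathrm{KL}}\big(v/|v|\ \big\|\ \rho_\star(\cdot|c'=c)\big),\qquad F(0)=0,
$$
where $|\cdot|$ is the $\ell^1$ norm. We claim that, for every $t>0$,
$$
F(v')\le(1+t)F(v)+C_t\frac{|v'-v|^2}{|v|+|v'|}, \tag{18}
$$
with $0/0=0$.

By homogeneity, we may assume $|v|+|v'|=1$. If no constant works, compactness gives a sequence of violating pairs, with constants tending to infinity, along which $v$ and $v'$ have the same limit $v_0$. Passing to the limit gives $F(v_0)=0$, so $v_0=\rho_\star(\cdot|c'=c)/2$ is strictly positive. Near $v_0$, the function $F$ is smooth, with gradient $\log\big(v/(|v|\rho_\star(\cdot|c'=c))\big)$. Pinsker's inequality gives $|\nabla F|^2\le CF$ there. Taylor's formula yields
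$$
F(v')\le F(v)+C\sqrt{F(v)}\,|v'-v|+C|v'-v|^2 .
$$
This implies (18) near $v_0$, which is a contradiction.

Apply (18) to the restrictions $v,v'$ of $\mu,\mu'$ to label $c$. Let $n_c\le\min\{\bar\ell,p_c'\}$ be the mass entering this label from the others. Then $|v'-v|\le2p_c\delta_c+n_c$, and
$$
\frac{|v'-v|^2}{|v|+|v'|}\le8p_c\delta_c^2+\frac{2n_c^2}{p_c+p_c'} .
$$
The last term is at most $C\bar\ell^{\,2}$ if $y_c\ge1/2$, and at most $2\bar\ell\le4b\bar\ell$ otherwise. Summing over $c$ shows that $r'(\mu')-(1+t)r'(\mu)$ is at most $C_t$ times a negligible quantity.

Finally, choose $t=\varepsilon(1/\theta-1)$. By (8), $(1+t)r'(\mu)\le(1-\varepsilon)r'(\mu)+\varepsilon r(\nu)$. Adding the two parts and taking $\tau$ small gives
$$
d(\mu')\le(1-\varepsilon)d(\mu)+\varepsilon d(\nu)+\frac\varepsilon N D_{\mathrm{KL}}(p\|p^\star)+C\bar e .
$$
The lemma follows, because $D_{\mathrm{KL}}(p\|p^\star)\le\min\{d(\mu),d(\nu)\}$. ∎

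### 6.3 Proof of Lemma 5

Run the optimal population chain $Z^j$ from $Z^0=X$, and define
$$
W_i^j=\big(Z^j_{-i},\,c_j(X_i)\big),\qquad v_{j,i}(W_i^j)=\mathbb E[w_i(X)\,|\,W_i^j].
$$
Let
$$
u_j=\sum_i\mathbb E\,\phi\big(v_{j,i}(W_i^j)\big)=\sum_i\mathbb E\,w_i(X)\log\big(1+Nv_{j,i}(W_i^j)\big).
$$
By property 1 of the labels, $X\to W_i^j\to W_i^{j+1}$ is a Markov chain. Jensen's inequality gives $u_j\ge u_{j+1}$. Since $0\le v_{j,i}\le1$, we also have $0\le u_j\le m\log(1+N)$.

We estimate the contribution of $P^j\log f_j$ to the left-hand side of the lemma. It equals
$$
A_j=\sum_i\mathbb E\,w_i(X)\big[\log f_j(Z^j_{-i},\tilde Z)-\log f_j(Z^j)\big],
$$
where $\tilde Z\sim P^j(s',\cdot)$ is independent of the rest and is placed in coordinate $i$.

*Reduction to labels.* Let $f_{j,i}$ be the density of the law of $W_i^j$ with respect to its law when $X\sim\gamma$. Since $c_j(X_i)=c_j'(Z_i^j)$, this density is the $\rho_\star$-average of $f_j$ over the values of coordinate $i$ with a given label. Therefore
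$$
f_j(Z^j_{-i},\tilde Z)\le f_{j,i}\big(Z^j_{-i},c_j(s')\big)/\rho_{\min}.
$$

The ratio $q=f_j(Z^j)/f_{j,i}(W_i^j)$ is the conditional density of $Z_i^j$ given $W_i^j$, relative to $\rho_\star$ conditioned on the label. For $\alpha\le1/2$, we have $q\log_+(\alpha/q)\le\alpha\,\psi(q)/\psi(1/2)$. Integrating against this reference gives
$$
\mathbb E\log_+(\alpha/q)\le C\alpha\,\mathbb E\,r'\big(\mathrm{law}(Z_i^j|Z^j_{-i})\big),
$$
where $r'$ refers to $R=P^j$. We combine this with (9) and with
$$
w_i\log(1/q)\le w_i\log(1/\alpha)+\log_+(\alpha/q).
$$
Writing $\mathcal E=m\log(1/\alpha)+\alpha D[\rho]$, we obtain
$$
A_j\le B_j+C\mathcal E,\qquad
B_j=\sum_i\mathbb E\,w_i(X)\log\frac{f_{j,i}(Z^j_{-i},c_j(s'))}{f_{j,i}(Z^j_{-i},c_j(s))}. \tag{19}
$$

*Comparison of two time steps.* By property 1, there is $k\in\{0,\dots,J-1\}$ such that $c_j(s')\ne c_j(s)$ exactly for $j\le k$. For $j>k$, we have $B_j=0$.

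Fix $j\le k$ and $i$. Put $\zeta=Z^j_{-i}$ and $\zeta'=Z^{k+1}_{-i}$, and abbreviate
$$
f=f_{j,i}(\zeta,c_j(s)),\qquad f'=f_{j,i}(\zeta,c_j(s')),
$$
$$
v=v_{j,i}(\zeta,c_j(s)),\qquad v'=v_{k+1,i}(\zeta',c_{k+1}(s)).
$$
Let $Q$ be the law of $(\zeta,\zeta')$ when $X\sim\gamma$. Let $p,p'\ge\rho_{\min}$ be the stationary probabilities of the labels $c_j(s)$ and $c_j(s')$. When $X\sim\rho$, the law of $(\zeta,\zeta')$ restricted to the event $c_j(X_i)=c_j(s)$ is $pfQ$. Restricted to the event $c_j(X_i)=c_j(s')$, it is $p'f'Q$.

Using $\log y\le\log(1/\alpha)+\alpha y$ and $\sum_i\int pfv\,\mathrm dQ=m$, we find
$$
\begin{aligned}
B_j-u_j+u_{k+1}&=\sum_i\int pfv\,\log\frac{f'(1+Nv')}{f(1+Nv)}\,\mathrm dQ\\
&\le m\log\frac1\alpha+\alpha\sum_i\int f'\big(\min\{v,1/N\}+v'\big)\,\mathrm dQ .
\end{aligned} \tag{20}
$$

On the event $c_j(X_i)=c_j(s')$, we have $c_{k+1}(X_i)=c_{k+1}(s')=c_{k+1}(s)$. On this event, $v'$ therefore equals $v_{k+1,i}(W_i^{k+1})$, and
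$$
\sum_i\int p'f'v'\,\mathrm dQ\le\sum_i\mathbb E\,v_{k+1,i}(W_i^{k+1})=m .
$$

For the remaining term, $f'\le2f+2(\sqrt{f'}-\sqrt f)^2$ gives
$$
f'\min\{v,1/N\}\le2fv+\frac4N\big(\psi(f)+\psi(f')\big).
$$
The integral $\int\big(p\,\psi(f)+p'\psi(f')\big)\,\mathrm dQ$ is at most the divergence of $W_i^j$, which is at most $D[\rho]$ by data processing. After summation over the $N$ units, (20) becomes
$$
B_j\le u_j-u_{k+1}+C\mathcal E .
$$

We insert this in (19) and sum over $j$. The identity
$$
\sum_{j=1}^k(u_j-u_{k+1})=\sum_{j=1}^kj\,(u_j-u_{j+1})
$$
completes the proof. ∎
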